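\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{\bf Second-order asymptotic analysis of the multivariate Kolmogorov distance for normalized random measures and Dirichlet credible bands}
\author{Claude}
\date{Autonomous unpublished manuscript}
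\maketitle

\begin{abstract}
A homogeneous normalized random measure with independent increments (hNRMI) on $\RR^d$ fluctuates like a Brownian bridge when its concentration parameter $a$ is large. We find the leading error of this approximation for the supremum norm of the distribution function, in every dimension. We assume that the L\'evy intensity has finite moments of all orders and that the base measure is regular: its marginals are continuous and its copula has a positive Lipschitz density on the closed cube. Up to $O(a^{-1/2-c})$, the error is then a translation of the limit law by an explicit multiple of $d/\sqrt a$. The translation does not depend on the base measure, although the limit law does. For a sample of size $n$ from a regular law, we prove the same expansion for the multivariate Kolmogorov--Smirnov statistic, with translation $d/(6\sqrt n)$. As an application, consider the credible band for a regular distribution function computed from a fixed number of draws from a Dirichlet posterior, where the prior parameter measure has a bounded density with respect to the true law. This band undercovers by an amount of exact order $n^{-1/2}$. Adding $d/(2n)$ to its radius reduces the coverage error to $O(n^{-1/2-c})$.
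\end{abstract}

\section{Introduction}

Normalizing a completely random measure is a standard way to construct a nonparametric prior \cite{RLP}. The homogeneous priors of this kind, the hNRMIs, include the Dirichlet process \cite{Fer}, the normalized inverse Gaussian process \cite{LMP05} and the normalized generalized gamma process \cite{LMP07}. An hNRMI $P$ is specified by a jump intensity $\rho$, a base measure $H$ and a concentration parameter $a$.

Zhang, Feng and Hu \cite{ZFH} study this class as $a\to\infty$, following work on particular priors in \cite{ALZ,HZ}. They give a functional central limit theorem in $D(\RR^d)$, and Berry--Esseen bounds of order $a^{-1/2}$ for one linear functional or finitely many sets. A band for a distribution function involves all orthants at once, so these bounds do not apply to it. This leads to two questions. How accurate is the functional limit theorem for the supremum norm? When a posterior replaces the prior, how accurate is the frequentist coverage of the resulting band?

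On the real line such questions are classical for empirical processes and random walks. Nagaev \cite{Nag} obtained the rate $n^{-1/2}$ in boundary crossing problems. The Kolmogorov--Smirnov law has an asymptotic expansion whose first correction is a translation by $1/(6\sqrt n)$; see \cite{PG}. Siegmund \cite{Sie79} explained corrections of this type through overshoots; see also \cite{AGP,BGK}. These methods use a single time parameter. For some random fields, overshoot corrections are known in the large deviation range \cite{Sie88}.

For $d\ge2$ the limit law depends on $H$, and no closed formula for it is known even when $H$ is uniform. Upper bounds on the error follow from strong approximations \cite{Tus,Mas,Rio,CY,CMU}. Couplings in the supremum norm lose a logarithm already for $d=1$ \cite{KMT}, and this also affects the strong approximations of the Dirichlet posterior in \cite{Lo,RV}. Another route is the Gaussian approximation of maxima \cite{CCK14}. Chernozhukov, Chetverikov, Kato and Koike \cite{CCKK} recently obtained sharp bounds over rectangles without restrictions on the covariance. To our knowledge, none of these works identifies the leading term of the error for $d\ge2$. That term is needed to calibrate a band to an accuracy better than $n^{-1/2}$.

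In this paper we compute it, for base measures with continuous marginals and a positive Lipschitz copula density. Let $K_H$ be the distribution function of the supremum norm of the $H$-Brownian bridge. If all the moments $\tau_q=\int s^q\rho(ds)$, $q\ge1$, are finite, the standardized hNRMI $Q_{H,a}$ satisfies
\[
\PP(\|Q_{H,a}\|\le r)=K_H\Big(r+\frac{d\,\tau_3}{6\,\tau_2^{3/2}\sqrt a}\Big)+O(a^{-1/2-c})
\]
uniformly in $r$. The same method applies to the empirical process and, jointly with it, to a fixed number of draws from a Dirichlet posterior. Their translations are $d/(6\sqrt n)$ and $2d/(3\sqrt n)$. The difference gives a correction $d/(2n)$ to the radius of a credible band, which involves no unknown quantity.

The proof compares the process with its Gaussian limit on a random grid whose cells are slightly wider than $1/a$. On this grid the term of order $a^{-1/2}$ is odd under a change of sign, so it cancels for a two-sided statistic. It remains to compute how much of the maximum the grid misses. Near the maximizer the field is close to a sum of $d$ independent L\'evy processes, one for each axis. The loss along each axis is found from the Wiener--Hopf factorization, by a re-pairing of increments due to Albrecher and Ivanovs \cite{AI}.

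Section 2 recalls the construction of hNRMIs and gives a representation common to the three problems. Section 3 states the results, Section 4 illustrates the size of the correction, and Section 5 lists open questions. All proofs are in the supplementary materials.

\section{Normalized random measures with independent increments}

\subsection{Construction of hNRMIs}

Let $\rho$ be a measure on $(0,\infty)$ with infinite mass and $\int\min(s,1)\rho(ds)<\infty$, and let $H$ be a probability measure on $\RR^d$. Let $(s_i,x_i)$ be the atoms of a Poisson process with intensity $a\rho(ds)H(dx)$. The associated hNRMI is $P=\sum_is_i\delta_{x_i}/\sum_is_i$.

We identify a measure with its distribution function. Thus $H(t)=H(A_t)$, where $A_t=\{x:x\le t\}$ in the coordinatewise order. We write $\|\cdot\|$ for the supremum norm in $t$. As in \cite{ZFH}, put
\[
Q_{H,a}(t)=\frac{\sqrt a\,\tau_1}{\sqrt{\tau_2}}\big(P(t)-H(t)\big).
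\]
The $H$-Brownian bridge $B$ is the centered Gaussian field with covariance $H(A_s\cap A_t)-H(s)H(t)$, and $K_H(r)=\PP(\|B\|\le r)$.

\begin{definition}
The measure $H$ is \emph{regular} if its marginals are continuous and its copula has a density which is Lipschitz and strictly positive on $I=[0,1]^d$.
\end{definition}

Every product of continuous laws is regular, and so is every law with a positive Lipschitz density on a compact rectangle. Applying the marginal distribution functions to the coordinates almost surely preserves all the supremum norms considered here. In the proofs we therefore assume that $H$ itself has a positive Lipschitz density on $I$.

\subsection{Representation by marked points}\label{sec:rep}

Let $\nu$ be a measure on $\RR^p$ with $\int zz^{\mathsf T}\nu(dz)=\mathrm{Id}$ and $\int|z|^q\nu(dz)<\infty$ for all $q\ge1$. We use two models.
\begin{itemize}
\item In the \emph{Poisson model}, $(z_i,x_i)$ are the atoms of a Poisson process with intensity $a\,\nu\otimes H$.
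\item In the \emph{sampling model}, $\nu$ is a probability, $a=n$ is an integer, and $(z_i,x_i)$, $i\le n$, are independent with law $\nu\otimes H$.
\end{itemize}
In both models put $\eps=a^{-1/2}$ and
\begin{equation}\label{eq:X}
X(t)=\eps\sum_iz_i\big(\one\{x_i\le t\}-H(t)\big),\qquad
\zeta=\eps\Big(\sum_iz_i-a\int z\,\nu(dz)\Big).
\end{equation}
The field $X$ has the covariance of $p$ independent $H$-Brownian bridges. The pair $(X,\zeta)$ is a sum of $\lceil a\rceil$ independent and identically distributed terms. In the Poisson model this follows by splitting the intensity into equal parts, as in the decomposition used in \cite{ZFH}.

An hNRMI corresponds to the Poisson model with $z_i=s_i/\sqrt{\tau_2}$, and then
\begin{equation}\label{eq:QX}
Q_{H,a}=\frac{X}{1+\eps\zeta\sqrt{\tau_2}/\tau_1}.
\end{equation}
The empirical process is the sampling model with $z_i=1$.

\section{Main results}

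Below, $c_d>0$ depends only on $d$. The constants in the $O$ terms may depend on all the fixed parameters.

\subsection{The expansion and the exact Berry--Esseen rate}

\begin{theorem}\label{thm:main}
Let $P$ be an hNRMI on $\RR^d$ with a regular base measure $H$ and with $\tau_q<\infty$ for all $q\ge1$. As $a\to\infty$,
\[
\sup_{r\in\RR}\Big|\PP(\|Q_{H,a}\|\le r)-K_H\Big(r+\frac{d\,\tau_3}{6\,\tau_2^{3/2}\sqrt a}\Big)\Big|=O(a^{-1/2-c_d}).
\]
\end{theorem}

\begin{corollary}\label{cor:BE}
If $H$ is regular, then $K_H$ is Lipschitz. Under the assumptions of Theorem \ref{thm:main},
\[
\lim_{a\to\infty}\sqrt a\,\sup_r\big|\PP(\|Q_{H,a}\|\le r)-K_H(r)\big|
=\frac{d\,\tau_3}{6\,\tau_2^{3/2}}\operatorname*{ess\,sup}_rK_H'(r).
\]
\end{corollary}

So $a^{-1/2}$ is the exact rate in every dimension, with no logarithmic factor.

\begin{example}
The constant $\tau_3/(6\tau_2^{3/2})$ takes the following values.
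\begin{itemize}
\item[(i)] For the Dirichlet process, $\rho(ds)=s^{-1}e^{-s}ds$, it is $1/3$.
\item[(ii)] For the normalized inverse Gaussian process, $\rho(ds)=(2\pi)^{-1/2}s^{-3/2}e^{-s/2}ds$, it is $1/2$.
\item[(iii)] For the normalized generalized gamma process, $\rho(ds)=\sigma s^{-1-\sigma}e^{-\theta s}ds/\Gamma(1-\sigma)$, it is $(2-\sigma)/(6\sqrt{\sigma(1-\sigma)\theta^\sigma})$.
\end{itemize}
\end{example}

\subsection{The multivariate Kolmogorov--Smirnov statistic}

\begin{theorem}\label{thm:KS}
Let $F_n$ be the empirical distribution function of $n$ independent observations from a regular law $H$ on $\RR^d$. Then
\[
\sup_{r\in\RR}\Big|\PP\big(\sqrt n\,\|F_n-H\|\le r\big)-K_H\Big(r+\frac{d}{6\sqrt n}\Big)\Big|=O(n^{-1/2-c_d}).
\]
\end{theorem}

\begin{remark}
For $d=1$ this is the classical correction. For $d\ge2$ some assumption on the copula is necessary. If $H$ is uniform on the diagonal of $I$, the statistic is one-dimensional and the translation is $1/(6\sqrt n)$.
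\end{remark}

\subsection{Coverage of credible bands}

Let $x_1,\dots,x_n$ be a sample from $H$. Under a Dirichlet prior with finite parameter measure $\mu_0$, the posterior is the Dirichlet process with parameter measure $\mu_0+\sum_i\delta_{x_i}$. We allow $\mu_0=0$, which is the Bayesian bootstrap.

A credible band is usually computed by simulation. Draw $P^1,\dots,P^k$ independently from the posterior, and let $R_{m,k}$ be the $m$th smallest of the distances $\|P^l-F_n\|$. The band $F_n\pm R_{m,k}$ has nominal level $m/(k+1)$; compare \cite{Hall}.

\begin{theorem}\label{thm:band}
Let $H$ be a regular law on $\RR^d$, and let $\mu_0$ have a bounded density with respect to $H$. Fix $1\le m\le k$ and $\lambda\in\RR$. Let $\beta_{m,k}$ be the $m$th smallest of $k$ independent variables with distribution function $K_H$. Then
\begin{align*}
\PP\Big(\|F_n-H\|\le R_{m,k}+\frac\lambda n\Big)
&=\E K_H\Big(\beta_{m,k}+\frac{\lambda-d/2}{\sqrt n}\Big)+O(n^{-1/2-c_d})\\
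&=\frac m{k+1}+\frac{\lambda-d/2}{\sqrt n}\,\E K_H'(\beta_{m,k})+o(n^{-1/2}),
\end{align*}
where the probability is over the sample and the posterior draws, and $0<\E K_H'(\beta_{m,k})<\infty$. In particular:
\begin{itemize}
\item[(i)] the band $F_n\pm R_{m,k}$ undercovers by an amount of exact order $n^{-1/2}$;
\item[(ii)] the band $F_n\pm\big(R_{m,k}+\frac d{2n}\big)$ has coverage $\frac m{k+1}+O(n^{-1/2-c_d})$.
\end{itemize}
\end{theorem}

For a single mean, the second-order error of the Bayesian bootstrap is a skewness term \cite{Weng}, and such terms cancel in symmetric intervals. The error in (i) survives symmetrization because it comes from the behavior of the paths within distance about $1/n$ of their maximizers.

\section{Numerical illustration}

For $d=1$ the correction can be compared with exact values. The $95\%$ point of $K_H$ is $1.3581$. The table shows the radius of the $95\%$ Kolmogorov--Smirnov band, with exact values from \cite{Mil}.
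\begin{center}
\begin{tabular}{l|cccc}
$n$&10&20&50&100\\\hline
$1.3581/\sqrt n$&0.4295&0.3037&0.1921&0.1358\\
$1.3581/\sqrt n-1/(6n)$&0.4128&0.2953&0.1887&0.1341\\
exact&0.4092&0.2941&0.1884&0.1340
\end{tabular}
\end{center}
The correction to a credible band in Theorem \ref{thm:band} is $3d$ times as large as the one in this table. For $d=3$ and $n=100$ it adds $0.015$ to the radius. We have not run simulations for $d\ge2$.

\section{Discussion}

For regular laws, the first correction to the multivariate Kolmogorov distance is a sum of $d$ equal one-dimensional corrections. Several questions remain. Our value of $c_d$ is very small, and we have not tried to weaken the moment assumption towards $\tau_3<\infty$. Regularity excludes copulas with unbounded densities, such as the correlated Gaussian copula. Theorem \ref{thm:band} keeps the number of posterior draws fixed, and we do not prove it for the exact posterior quantile. For one-sided statistics the odd term of order $a^{-1/2}$ does not cancel, and we do not compute it.

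\newpage
\section{Supplementary materials}

Sections 6.1--6.6 prove the expansion for smooth test functions, in both models of Section \ref{sec:rep}. Sections 6.7--6.9 deduce the results of Section 3.

\subsection{Notation and preliminary bounds}

A quantity is \emph{negligible} if it is $O(\eps^C)$ for every $C$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. We write $A\prec A'$, or $A=O_\prec(A')$, if for every $c>0$ we have $|A|\le\eps^{-c}A'$ w.o.p. The notation also applies to deterministic quantities, and all bounds are uniform in the indices involved. The variables that we integrate have second moments bounded by a power of $1/\eps$, so bounds of this type pass to expectations.

On $I$, $|s-t|$ denotes the maximum norm. Put
\[
L=\log(1/\eps),\quad r_0=L^{-2},\quad\gamma=L^{-10},\quad
R_u=[u,1]^d\setminus(1-u,1]^d,\quad R=R_\gamma .
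\]
Let $E_0=[0,\gamma]^d$ and $E_1=(1-\gamma,1]^d$. For $t\in R$, the orthant $A_t$ contains $E_0$ and misses $E_1$. We also fix the scales
\[
\ell=\lceil\eps^{-1/(10d+10)}\rceil^{-1},\qquad \varrho=\ell^{1/100},\qquad\delta=(\eps/\varrho)^2 .
\]

In the sampling model, extend the sequence $(z_i,x_i)$ and let $N$ be an independent Poisson variable with mean $n$. The first $N$ pairs form a Poisson process. In both models let
\[
W(A)=\eps\Big(\sum z_i\one_A(x_i)-aH(A)\int z\,\nu(dz)\Big),
\]
where the sum runs over the Poisson process. Then
\begin{equation}\label{eq:XW}
X(t)=W(A_t)-H(t)W(I)+D(t).
\end{equation}
Here $D=0$ in the Poisson model. In the sampling model, $D$ is, up to sign, a sum of $|N-n|\prec1/\eps$ terms of the form in \eqref{eq:X}. From now on $B$ denotes a vector of $p$ independent bridges. It also has the form \eqref{eq:XW}, with $D=0$ and $W$ a Gaussian white noise.

Simultaneously for all Boolean combinations $A$ of a bounded number of rectangles, and all $s,t$,
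\begin{equation}\label{eq:mod}
|W(A)|\prec H(A)^{1/2}+\eps,\qquad |D(t)-D(s)|\prec(\eps|t-s|)^{1/2}+\eps .
\end{equation}
For vertices on a grid of mesh $\eps^4$ this follows from Rosenthal's inequality and a union bound. Rounding to that grid costs $O_\prec(\eps)$, because the sum of the $|z_i|$ in a slab of width $\eps^4$ has bounded moments of all orders. In the Gaussian case \eqref{eq:mod} is the usual modulus of continuity, and the term $\eps$ may be replaced by any power of $\eps$.

Off $R_{2\gamma}$ we have $H(t)(1-H(t))\le C\gamma$. Bernstein's inequality, applied given the marks, and the same union bound show that w.o.p.
\begin{equation}\label{eq:edge}
|X(t)|\le r_0/2\quad\text{and}\quad|B(t)|\le r_0/2\qquad\text{for all }t\notin R_{2\gamma}.
\end{equation}

For $x:I\to\RR^p$ and $\alpha=(l,\pm)$, write $x_\alpha=\pm x^l$, $M_\alpha(x)=\sup_Ix_\alpha$ and $M(x)=(M_\alpha(x))_\alpha\in\RR^{2p}$. We call $g\in C^1(\RR^{2p})$ \emph{admissible} if:
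\begin{itemize}
\item[(a)] $g$ is unchanged when the coordinates $(l,+)$ and $(l,-)$ are exchanged for all $l$ at once;
\item[(b)] $g(y)$ depends only on $(y_\alpha\vee3r_0)_\alpha$;
\item[(c)] $|g|\le1$, $|\nabla g|\le1$, and $\E\sup_{|y-M(B)|\le u}|\nabla g(y)-\nabla g(M(B))|\le u$ for all $u\ge\eps$.
\end{itemize}

\subsection{A Lindeberg expansion}

The next lemma writes the error of Lindeberg's replacement in terms of first derivatives only. Hermite expansions and Gaussian smoothing are used for Wasserstein bounds in \cite{Zhai,Bon}; see also \cite{EMZ}. Here we need a bound in each direction and the parity of the leading term.

\begin{lemma}\label{lem:lind}
Let $X_1,\dots,X_n$ be i.i.d.\ centered vectors in a Euclidean space, with $n\le2\eps^{-2}$ and $\E|X_1|^q\prec\eps^q$ for every $q$. Let $G_1,\dots,G_n$ be centered Gaussian vectors with the same covariance, and let $Z$ be standard Gaussian, all independent. Let $\eps^{1-\eta}\le\sigma\le1$ for a fixed $\eta>0$. Put
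\[
S=\sum_iX_i,\quad G=\sum_iG_i,\quad S_i=\sum_{h<i}X_h,\quad N_i=\sum_{h>i}G_h+\sigma Z .
\]
There are polynomial vector fields $v_i,v_i'$, with $v_i$ even, such that for each $\theta$
\[
\ip\theta{v_i(N_i)}\prec\eps|\theta|,\qquad\ip\theta{v_i'(N_i)}\prec\eps^2\sigma^{-1}|\theta|,
\]
and such that for every Lipschitz function $f$,
\[
\E f(S+\sigma Z)-\E f(G+\sigma Z)=\sum_{i=1}^n\frac{\E\ip{\nabla f(S_i+N_i)}{v_i(N_i)+v_i'(N_i)}}{n-i+1}+O(\eps^2\operatorname{Lip}f).
\]
\end{lemma}

\begin{proof}
Let $u_i(y)=\E f(y+N_i)$. The left side is $\sum_i\E[u_i(S_i+X_i)-u_i(S_i+G_i)]$. Expand each term about $S_i$. The terms of order at most two cancel. Since $|\partial_x^qu_i|\le C_q\sigma^{1-q}|x|^q\operatorname{Lip}f$, the Taylor remainders of a large fixed order $q_0$ sum to $O(\eps^2\operatorname{Lip}f)$.

Fix $i$ and $3\le q<q_0$, and let $V$ be $X_i$ or $G_i$. Let $\Sigma$ and $\Lambda$ be the covariances of $S$ and $N_i$. As $\Sigma/n\le\frac12\sigma^2\mathrm{Id}$, we have
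\[
n^{-1}(\Sigma+\sigma^2\mathrm{Id})\le w\Lambda,\qquad w=2/(n-i+1).
\]
By splitting according to whether $|V|\le\eps^{1-c}$, we get for every $\theta$
\begin{equation}\label{eq:wcov}
\E\big[|V|^{2q-4}\ip\theta V^2\big]\prec\eps^{2q-4}\,w\,\ip\theta{\Lambda\theta}.
\end{equation}

Let $\Pi_j$ be the spectral projection of $\Lambda$ on $[\lambda_j,2\lambda_j)$, where $\lambda_j=2^j\sigma^2$ and $j\ge0$. Since $\operatorname{tr}\Sigma\prec1$, only $O(L)$ of them are nonzero. Telescoping gives
\[
\partial_x^q=\sum_j\sum_{h=0}^{q-1}\partial_{\Pi_jx}\,\partial_{\Pi_{\ge j}x}^{\,h}\,\partial_{\Pi_{>j}x}^{\,q-1-h}.
\]
Each term has the form $\partial_{\Pi_jx}\partial_{P_2x}\cdots\partial_{P_qx}$ with spectral projections $P_h\le\Pi_{\ge j}$. Apply Gaussian integration by parts to its last $q-1$ derivatives, and average over $x=V$. The term becomes $\E\ip{\nabla f(S_i+N_i)}{v(N_i)}$, where
\[
v(y)=\E\Big[\Pi_jV\;{:}\prod_{h=2}^q\ip{V_h}{\Lambda^{-1/2}y}{:}\Big],\qquad V_h=\Lambda^{-1/2}P_hV,
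\]
and the colons denote the Wick product in $\Lambda^{-1/2}y$.

The variable $\ip\theta{v(N_i)}$ is a Gaussian chaos of order $q-1$. Its $L^2$ norm is at most $C_q$ times the Hilbert--Schmidt norm of $\E[F\otimes V_q]$, where $F=\ip{\Pi_j\theta}V\,V_2\otimes\dots\otimes V_{q-1}$. The covariance of $V_q$ is at most $w\,\mathrm{Id}$, and $|V_h|^2\le|V|^2/\lambda_j$. Bessel's inequality and \eqref{eq:wcov} give
\[
\big|\E[F\otimes V_q]\big|^2\le w\,\E|F|^2\prec w^2\eps^{2q-4}\lambda_j^{3-q}|\theta|^2\le w^2\eps^2(\eps/\sigma)^{2q-6}|\theta|^2 .
\]
Hypercontractivity turns this into a bound of type $\prec$. Collect the terms with $q=3$ in $v_i/(n-i+1)$ and the others in $v_i'/(n-i+1)$. A Wick product of order two is even.
\end{proof}

To apply the lemma, let $T\subset I$ have at most $\eps^{-C}$ points. Their $j$th coordinates cut $[0,1]$ into intervals, which we group into a binary tree with $O(L)$ levels. Let $\Phi(x)$ be the vector of the indicators, at $x$, of all products of $d$ nodes, one from each tree. Each $x$ lies in $O(L^d)$ products, and each $A_t$ with $t\in T$ is a disjoint union of $O(L^d)$ products. Hence
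\[
\one\{x\le t\}=\ip{\theta_t}{\Phi(x)},\qquad|\theta_t|\prec1,\quad|\Phi(x)|\prec1 .
\]
The vector
\begin{equation}\label{eq:embed}
S=\Big(\eps\sum_iz_i\otimes\Big(\Phi(x_i)-\int\Phi\,dH\Big),\ \zeta\Big)
\end{equation}
is a sum of $\lceil a\rceil$ terms satisfying the assumptions of Lemma \ref{lem:lind}. The numbers $X_\alpha(t)=\ip{\theta_{\alpha,t}}S$, $t\in T$, and the coordinates of $\zeta$ are linear forms in $S$ of norm $O_\prec(1)$. Let $\|y\|_T$ be the largest absolute value of these forms at $y$. A union bound gives
\begin{equation}\label{eq:vT}
\|Z\|_T\prec1,\qquad\|v_i(N_i)\|_T\prec\eps,\qquad\|v_i'(N_i)\|_T\prec\eps^2/\sigma .
\end{equation}

\begin{lemma}\label{lem:coup}
One can couple $(X,\zeta)$ with a centered Gaussian pair $(B,\zeta')$ of the same covariance so that $\E\|X-B\|+\E|\zeta-\zeta'|\prec\eps$. The same holds for every partial sum of the $\lceil a\rceil$ terms.
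\end{lemma}

\begin{proof}
Let $T$ be a grid of mesh $\eps^4$, and let $f$ be $1$-Lipschitz for $\|\cdot\|_T$. Lemma \ref{lem:lind} and \eqref{eq:vT} give $|\E f(S)-\E f(G)|\prec\sigma$ with $\sigma=\eps^{1-\eta}$, for every $\eta>0$. Kantorovich--Rubinstein duality gives the coupling on $T$. Extend both fields to $I$ by their conditional laws and use \eqref{eq:mod}.
\end{proof}

We always use this coupling, and take all auxiliary randomness independent of it.

\subsection{The Gaussian field near its maximum}

Let $\vartheta$ be uniform on $[0,1]$. Cut $[0,1]$ at the points $(i+\vartheta)\ell$, $1\le i\le\ell^{-1}-2$, into intervals closed on the left. Their lengths lie in $[\ell,2\ell]$. Their products are called \emph{boxes}, and they partition $I$. A fixed point is within distance $u$ of a box not containing it with probability at most $Cu/\ell$.

In this subsection $B$ is scalar, and $\tau$ is its lexicographically first maximizer. Call a box $b$ a \emph{candidate} if $\sup_bB\ge r_0$ and
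\[
B(t)\le\sup_bB+\ell^{0.4}\big(\ell+\dist(t,b)\big)^{1/2}\qquad\text{for all }t\in I .
\]

\begin{lemma}\label{lem:geo}
Let $\eps\le\kappa\le\eps^c$ for a fixed $c>0$.
\begin{itemize}
\item[(i)] Let $T\subset I$ have at most $\eps^{-C}$ points. Outside an event of probability $O_\prec(\kappa)$, either $\max_TB<r_0$, or some $t\in T$ satisfies $B(t)-B(s)\ge\kappa|s-t|^{1/2}-\eps^{10}$ for all $s\in T$.
\item[(ii)] Outside an event of probability $O_\prec(\kappa)$, either $\sup B<2r_0$, or $B(\tau)-B(s)\ge\kappa|s-\tau|^{1/2}-\eps$ for all $s\in I$.
\item[(iii)] The number $\mathcal N$ of candidates satisfies $\E[\mathcal N;\mathcal N\ge2]\prec\ell^{0.2}$.
\item[(iv)] On $R$ we have $B=B'+\xi$, where $\xi$ is a normal variable independent of $B'$, with variance at least $L^{-C}$.
\item[(v)] For $r\ge r_0$ and $u\ge\eps$, we have $\PP(|\sup B+\sup(-B)-r|\le u)\prec u$. The suprema may be taken over $I$ or over $R$.
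\end{itemize}
\end{lemma}

\begin{proof}
The Cameron--Martin space of $B$ consists of the distribution functions of signed measures of total mass zero with a density in $L^2(H)$. For $f\in H^1[0,1]$, the function $t\mapsto f(t_j)$ on $R$ extends to an element of this space with norm at most $L^C(|f(0)|+\|f'\|_2)$. To see this, take the Lebesgue density $\gamma^{1-d}f'(x_j)$ on $\{x:x_i\le\gamma\text{ for }i\ne j\}$. Then spread the mass $f(0)$ over $E_0$, and a compensating mass over $E_1$. The choice $f=1$ proves (iv).

Let $q(u)=(u+\eps^{20})^{1/2}-\eps^{10}$, so that $\int_0^1(q')^2\le CL$. For a product of intervals $J=\prod_jJ_j$, possibly a point, we obtain a function $\varphi_J$ of Cameron--Martin norm at most $L^C$ with
\[
\varphi_J(s)=-\sum_jq\big(\dist(s_j,J_j)\big)\qquad(s\in R).
\]
In particular $\kappa\|\varphi_J\|=o(r_0)$. The Cameron--Martin density of the shift by $\kappa\varphi_J$ is at most $1+\kappa L^C$ w.o.p.\ under the shifted law. So, uniformly in measurable sets $\mathcal A$ of paths,
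\begin{equation}\label{eq:CM}
\PP(B+\kappa\varphi_J\in\mathcal A)\le(1+\kappa L^C)\,\PP(B\in\mathcal A)+\text{negligible}.
\end{equation}

(i) Let $\mathcal A_t$ be the set of paths with $x(t)\ge r_0$ and $x(t)-x(s)\ge\kappa q(|s-t|)$ for all $s\in T$. These sets are disjoint and contained in $\{\max_Tx\ge r_0\}$. If $t$ maximizes $B$ on $T$, $B(t)\ge r_0$ and \eqref{eq:edge} holds, then $B+\kappa\varphi_{\{t\}}\in\mathcal A_t$. Summing \eqref{eq:CM} over $t$ gives $\PP(\max_TB\ge r_0)\le\PP(B\in\bigcup_t\mathcal A_t)+O_\prec(\kappa)$.

(ii) Apply (i) to a grid of mesh $\eps^8$, and use the modulus of continuity.

(iii) Take $\kappa=\ell^{0.2}$. If $b$ is a candidate and \eqref{eq:edge} holds, then $B+\kappa\varphi_b$ has supremum at least $r_0$, and all its maximizers are within distance $\ell^{1.3}$ of $b$. Sum \eqref{eq:CM} over $b$ and average over $\vartheta$. This gives
\[
\E\mathcal N\le(1+\kappa L^C)(1+C\ell^{0.3})\,\PP(\sup B\ge r_0)+\text{negligible}.
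\]
When $\sup B\ge r_0$, the box containing $\tau$ is a candidate. Hence $\E(\mathcal N-1)_+\prec\ell^{0.2}$.

(v) We may assume $u\le r_0/8$. Up to $O_\prec(\eps^4)$, the sum of the suprema is the maximum of $B(t)-B(s)$ over pairs from an $\eps^8$-net. The pairs with variance below $\gamma$ stay below $r_0/2$ w.o.p. For the others use Nazarov's inequality \cite{CCK17}: the maximum of $m\ge2$ jointly Gaussian variables with variances at least $\gamma$ falls in a given interval of length $u$ with probability at most $Cu\sqrt{\gamma^{-1}\log m}$.
\end{proof}

Let $\tau_\alpha$ be the maximizer of $B_\alpha$. Lemma \ref{lem:coup} and part (ii) with $\kappa=\eps^{1/4}$ give the following statement.
\begin{itemize}
\item[($*$)] Outside an event of probability $O_\prec(\eps^{1/4})$, we have $\|X-B\|+|\zeta-\zeta'|\le\eps^{1/2}$, and for each $\alpha$ with $M_\alpha(B)\ge2r_0$ the following holds. If $\|x-B_\alpha\|\le2\eps^{1/2}$, then $\sup_Ix$ equals the supremum of $x$ over $|t-\tau_\alpha|\le25\eps^{1/2}$.
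\end{itemize}

\subsection{The loss on a Poisson grid in one dimension}

Let $Y$ be standard Brownian motion, or the centered L\'evy process with jumps $\eps z_\alpha$ at rate $\eps^{-2}\nu(dz)$, where $z_{(l,\pm)}=\pm z^l$. Let $0=s_0<s_1<\cdots$ be an independent Poisson process of rate $1/\delta$. Put
\[
U=\sup_{[0,s_1]}Y,\qquad U'=U-Y(s_1).
\]
By the Wiener--Hopf factorization \cite[Section 45]{Sato}, $U$ and $U'$ are independent, and $U'$ has the law of $\sup_{[0,s_1]}(-Y)$. Since $Y$ is centered, $\E U=\E U'$. In particular, $\E U$ does not depend on the sign in $\alpha$.

\begin{lemma}\label{lem:U}
We have $\E U=\sqrt{\delta/2}-c_\alpha\eps+O(\eps\varrho)$ in each of the following cases.
\begin{itemize}
\item[(i)] $Y$ is Brownian motion, and $c_\alpha=0$.
\item[(ii)] $z^l\ge0$, and $c_\alpha=\frac16\int(z^l)^3\nu(dz)$.
\item[(iii)] $z^l+1$ has the standard exponential law, and $c_\alpha=2/3$.
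\end{itemize}
\end{lemma}

\begin{proof}
In case (i), $U$ is exponential with mean $\sqrt{\delta/2}=\eps/(\sqrt2\varrho)$. In the other cases take $\alpha=(l,+)$.

In case (ii), let $\beta>0$ solve $\int(e^{-\beta z^l}-1+\beta z^l)\nu(dz)=\varrho^2$. Then $\exp(-\beta Y(t)/\eps-t/\delta)$ is a martingale, and $Y$ has no negative jumps. Optional stopping shows that $U'$ is exponential with mean $\eps/\beta$. The equation reads $\beta^2/2-c_\alpha\beta^3+O(\beta^4)=\varrho^2$. So $1/\beta=1/(\sqrt2\varrho)-c_\alpha+O(\varrho)$.

In case (iii), let $\beta\in(0,1)$ solve $e^{-\beta}/(1-\beta)-1=\varrho^2$. Then $\exp(\beta Y(t)/\eps-t/\delta)$ is a martingale, and the overshoot of $Y/\eps$ above a positive level is standard exponential. Optional stopping gives $\PP(U>\eps x)=(1-\beta)e^{-\beta x}$, so $\E U=\eps(1/\beta-1)$. Here $\beta^2/2+\beta^3/3+O(\beta^4)=\varrho^2$, so $1/\beta=1/(\sqrt2\varrho)+1/3+O(\varrho)$.
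\end{proof}

\begin{lemma}\label{lem:1d}
Let $\ell^2\le v\le1$, $\bar Y=\sup_{[0,v]}Y$ and $\bar Y^\circ=\max_{s_i<v}Y(s_i)$. If $|\phi|\le1$ and $\operatorname{Lip}\phi\le C/\ell$, then
\[
\E\big[(\bar Y-\bar Y^\circ)\,\phi(\bar Y,Y(v))\big]=\E U\cdot\E\phi(\bar Y,Y(v))+O_\prec(\delta^{0.7}/\ell).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:mod}, $\bar Y-\bar Y^\circ\prec\delta^{1/2}$. Let $J=\lfloor v/\delta\rfloor$. The times $s_{J-1},s_J,v$ lie in an interval of length $O_\prec(\delta^{1/2})$, on which $Y$ oscillates by $O_\prec(\delta^{1/4})$. Lemma \ref{lem:coup} with $d=1$ couples $Y$ with Brownian motion, and gives
\[
\PP\big(\bar Y-Y(v)\le\delta^{1/5}\big)\prec\delta^{1/5}/\ell+\eps/\delta^{1/5}\le2\delta^{1/5}/\ell .
\]
Off this event, w.o.p.\ $\bar Y$ equals $\bar Y_J=\sup_{[0,s_J]}Y$, and $\bar Y^\circ$ equals $\bar Y_J^\circ=\max_{i<J}Y(s_i)$. Put $\Psi(x,y)=\int_0^x\phi(x',y)dx'$. Up to the stated error, the left side in the lemma is
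\begin{equation}\label{eq:Psi}
\E\Psi(\bar Y_J,Y(s_J))-\E\Psi(\bar Y_J^\circ,Y(s_J)).
\end{equation}

Let $U_i,U_i'$ be the copies of $U,U'$ belonging to $[s_{i-1},s_i]$. They are all independent. Following \cite{AI}, pair each descent with the next ascent:
\[
\bar Y_J=U_1+\max_{0\le i<J}\sum_{h\le i}(U_{h+1}-U_h'),\qquad
Y(s_J)=U_1-U_J'+\sum_{h<J}(U_{h+1}-U_h').
\]
Let $(\mathsf M,\mathsf S)$ have the law of $(\bar Y_J^\circ,Y(s_{J-1}))$ and be independent of $(U,U')$. The two pairs in \eqref{eq:Psi} have the laws of $(\mathsf M+U,\mathsf S+U-U')$ and $(\mathsf M,\mathsf S+U-U')$. Thus \eqref{eq:Psi} equals
\[
\E\int_0^U\phi(\mathsf M+x,\mathsf S+U-U')\,dx=\E U\cdot\E\phi(\mathsf M,\mathsf S)+O(\delta/\ell).
\]
Finally, $\E\phi(\mathsf M,\mathsf S)=\E\phi(\bar Y,Y(v))+O_\prec(\delta^{1/5}/\ell)$.
\end{proof}

\subsection{The loss on a random grid in $d$ dimensions}

Let $b=\prod_jJ_j$ be a box with lower and upper corners $b^-$ and $b^+$. Call it \emph{active} if all $b_j^-\ge\gamma/2$. The active boxes cover $R$, and sums over $b$ will run over them. Split the shell $O_b=A_{b^+}\setminus A_{b^-}$ into the $d$ disjoint strips
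\[
O_{b,j}=\{x:b_j^-<x_j\le b_j^+,\ x_i\le b_i^-\text{ for }i\ne j\}
\]
and a remainder $O_{b,0}$. A point of $O_{b,0}$ has at least two coordinates $x_j\in(b_j^-,b_j^+]$, so $H(O_{b,0})\le C\ell^2$.

Let $T_{b,j}\subset J_j$ consist of $b_j^-$ and the points of a Poisson process of rate $1/\delta$ for the clock $u\mapsto H(O_{b,j}\cap\{x_j\le u\})$. These processes are independent given $\vartheta$. Put
\[
T=\bigcup_b\prod_jT_{b,j},\qquad M_\alpha^\circ(x)=\max_Tx_\alpha .
\]
The clocks have speeds between $L^{-C}$ and $C$. So w.o.p.\ $|T|\le\eps^{-C}$, and every point of an active box is within $O_\prec(\delta)$ of a point of $T$ in that box.

\begin{lemma}\label{lem:loss}
Let $g$ be admissible, and let $U_\alpha$ be the variable $U$ for the index $\alpha$. Then
\[
\E g(M(X))-\E g(M^\circ(X))=d\sum_\alpha\E U_\alpha\cdot\E\partial_\alpha g(M(B))+O(\eps\varrho).
\]
The same holds with $B$ in place of $X$ and $\sqrt{\delta/2}$ in place of $\E U_\alpha$.
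\end{lemma}

\begin{proof}
One proof covers both statements. By \eqref{eq:mod} and \eqref{eq:edge},
\[
\Delta_\alpha:=M_\alpha(X)\vee r_0-M_\alpha^\circ(X)\vee r_0\prec\delta^{1/2}.
\]
By (b), (c) and Lemma \ref{lem:coup}, the left side equals
\begin{equation}\label{eq:lin}
\sum_\alpha\E\big[\partial_\alpha g(M(X))\,\Delta_\alpha\big]+O_\prec(\delta^{1/2}\eps^{1/2}).
\end{equation}
Fix $\alpha$. Except inside $M(\cdot)$, we write $X,W,D,B,\tau$ for their $\alpha$-components.

\medskip\noindent\textbf{Step 1: a weight which selects the box of the maximum.}
For an active box $b$ put
\[
X^b(t)=W(A_t\setminus O_b)-H(t)W(I\setminus O_b),\qquad g_b=\partial_\alpha g(M(X^b)).
\]
These do not depend on the restriction of $W$ to $O_b$, and $\|X^b-X\|\prec\ell^{1/2}$. Put $Y_j(u)=W(O_{b,j}\cap\{x_j\le u\})$. In their clocks, $Y_1,\dots,Y_d$ are independent copies of $Y$, run for times between $\ell^2$ and $1$. Let $\bar Y_j$ and $\bar Y_j^\circ$ be the suprema of $Y_j$ over $J_j$ and over $T_{b,j}$. Choose $t_j^*\in J_j$, as a measurable function of $Y_j$, with $Y_j(t_j^*)\ge\bar Y_j-\eps^2$.

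Let $\hat Y_j$ equal $0$ to the left of $J_j$, $\bar Y_j$ on $J_j$, and $Y_j(1)$ to the right of $J_j$. Define
\[
\hat X(t)=X^b(t)+\sum_j\hat Y_j(t_j),\qquad
\omega_b=\min\Big\{1,\ \ell^{-1}\Big(\sup_b\hat X-\sup_{I\setminus b}\hat X\Big)_+\Big\}.
\]
The weight $\omega_b$ depends on the restriction of $W$ to $O_b$ only through the pairs $(\bar Y_j,Y_j(1))$. It is $C/\ell$-Lipschitz in them.

Put $r_t=\ell+\dist(t,b)$ and $e_b=H(b^-)W(O_b)$. The set $(O_{b,j}\cap\{x_j\le t_j\})\setminus A_t$ has measure at most $C\ell r_t$. So \eqref{eq:XW} and \eqref{eq:mod} give
\[
X(t)=X^b(t)+\sum_jY_j(t_j)-e_b+O_\prec\big((\ell r_t)^{1/2}\big).
\]
Let $t^\sharp$ be obtained from $t$ by replacing each coordinate $t_j$ that lies in $J_j$ by $t_j^*$. The set $(A_t\triangle A_{t^\sharp})\setminus O_b$ also has measure at most $C\ell r_t$, so $X^b(t)-X^b(t^\sharp)\prec(\ell r_t)^{1/2}$. Therefore
\begin{equation}\label{eq:proxy}
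\big(X(t)-\hat X(t)+e_b\big)_+\prec(\ell r_t)^{1/2},\qquad
\big|X(t^\sharp)-\hat X(t)+e_b\big|\prec(\ell r_t)^{1/2}.
\end{equation}

We claim that
\begin{equation}\label{eq:select}
\E\sum_b|g_b|\,\big|\omega_b-\one\{\tau\in b\}\big|\prec\ell^{0.1}.
\end{equation}
The event $\|X-B\|>\ell$ contributes $O_\prec(\eps\ell^{-d-1})$. Off it, $g_b\ne0$ implies $\sup B\ge2r_0$ w.o.p., by (b). If also $\omega_b>0$, then \eqref{eq:proxy} gives $X(t)\le X(t^*)+O_\prec((\ell r_t)^{1/2})$ for all $t$, so $b$ is a candidate. The box containing $\tau$ is then a candidate too. By Lemma \ref{lem:geo}(iii), the boxes not containing $\tau$ contribute $O_\prec(\ell^{0.2})$.

For the remaining box, let $\mathcal G$ be the event that
\begin{itemize}
\item $\|X-B\|\le\eps\ell^{-0.1}$,
\item the conclusion of Lemma \ref{lem:geo}(ii) holds with $\kappa=\ell^{0.1}$, and
\item $\tau$ is at distance at least $\ell^{1.1}$ from all boxes not containing it.
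\end{itemize}
Then $\PP(\mathcal G^c)\prec\ell^{0.1}$. Suppose that $\mathcal G$ holds, $\tau\in b$ and $g_b\ne0$. Then
\begin{equation}\label{eq:env}
X(\tau)-X(t)\ge\ell^{0.1}|t-\tau|^{1/2}-3\eps\ell^{-0.1}\qquad(t\in I).
\end{equation}
If $t\notin b$, then $t^\sharp\notin b$ and $|t^\sharp-\tau|\ge\ell^{0.1}r_t/2$. By \eqref{eq:proxy} and \eqref{eq:env}, w.o.p.
\[
\hat X(\tau)-\hat X(t)\ge\tfrac12\ell^{0.15}r_t^{1/2}\ge\ell .
\]
So $\omega_b=1$, and \eqref{eq:select} is proved.

By (b), (c), \eqref{eq:edge} and Lemma \ref{lem:coup}, we also have
\begin{equation}\label{eq:gb}
\E\Big|\partial_\alpha g(M(X))-\sum_bg_b\one\{\tau\in b\}\Big|+\E\big|\partial_\alpha g(M(X))-\partial_\alpha g(M(B))\big|\prec\ell^{1/2}.
\end{equation}

\medskip\noindent\textbf{Step 2: the loss is a sum over the axes.}
On $b$ we have $X(t)=W(A_{b^-})+\sum_jY_j(t_j)+C_b(t)$, where
\[
C_b(t)=W(O_{b,0}\cap A_t)-H(t)W(I)+D(t).
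\]
By \eqref{eq:mod}, $|C_b(t)-C_b(s)|\prec(\ell|t-s|)^{1/2}+\eps$ on $b$.

Suppose again that $\mathcal G$ holds, $\tau\in b$ and $g_b\ne0$. Then $\sum_jY_j(t_j)$ satisfies \eqref{eq:env} on $b$, with $\ell^{0.1}/2$ and $4$ in place of $\ell^{0.1}$ and $3$. Both this function and $X$ lose only $O_\prec(\delta^{1/2})$ of their suprema on the grid, and $\delta^{1/2}=\eps\ell^{-0.01}$. So their suprema and their grid maxima are determined within distance $C\eps^2\ell^{-0.4}$ of $\tau$, and $t^*$ lies there too. Put $r_1=\eps^2\ell^{-1/2}$, and let $o_b$ be the oscillation of $C_b$ on $\{t\in b:|t-t^*|\le r_1\}$. We obtain, w.o.p.\ on this event,
\begin{equation}\label{eq:add}
\Big|\Delta_\alpha-\sum_j(\bar Y_j-\bar Y_j^\circ)\Big|\le o_b+d\eps^2 .
\end{equation}

We bound the three parts of $o_b$.

The triple $(g_b,\omega_b,t^*)$ is independent of $W$ on $O_{b,0}$. The part of $O_{b,0}$ swept out by $A_t$, for $|t-t^*|\le r_1$, has measure at most $C\ell r_1$. Cairoli's inequality \cite{Kho} states that $\E\sup_tW(A\cap A_t)^2\le4^dH(A)$ for a fixed set $A$. So the first part has conditional mean at most $C(\ell r_1)^{1/2}=C\eps\ell^{1/4}$. Also $\E\sum_b|g_b|\omega_b\le2$, by \eqref{eq:select}.

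The second part is $O_\prec(r_1)$.

The third part is $O_\prec(r_1)$ unless a point $x_i$ occurring in $D$ has some coordinate within $r_1$ of the same coordinate of $t^*$. If $N<n$, these $O_\prec(1/\eps)$ points are independent of $W$ given $N$. If $N>n$, they form a uniformly chosen fraction $O_\prec(\eps)$ of the Poisson points, of which $O_\prec(r_1/\eps^2)$ lie in the slabs concerned. In both cases the exception occurs for some box with probability $O_\prec(\ell^{-d}r_1/\eps)$, which is $O(\ell)$.

On all exceptional events we use the bounds $\Delta_\alpha\prec\delta^{1/2}$ and $\bar Y_j-\bar Y_j^\circ\prec\delta^{1/2}$. Combining \eqref{eq:select}, \eqref{eq:gb} and \eqref{eq:add} gives
\[
\E\big[\partial_\alpha g(M(X))\Delta_\alpha\big]=\sum_{j=1}^d\E\sum_bg_b\omega_b(\bar Y_j-\bar Y_j^\circ)+O_\prec\big(\delta^{1/2}\ell^{0.1}+\eps\ell^{1/4}\big).
\]

\medskip\noindent\textbf{Step 3: evaluation.}
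For each $b$ and $j$, condition on $\vartheta$ and on $W$ outside $O_{b,j}$, and apply Lemma \ref{lem:1d}. This replaces $\bar Y_j-\bar Y_j^\circ$ by $\E U_\alpha$, at a total cost of $O_\prec(\delta^{0.7}\ell^{-d-1})$. By \eqref{eq:select} and \eqref{eq:gb},
\[
\E\sum_bg_b\omega_b=\E\partial_\alpha g(M(B))+O_\prec(\ell^{0.1}).
\]
Since $\E U_\alpha\le C\delta^{1/2}$ and $\delta^{1/2}\ell^{0.1}=\eps\varrho^9$, all the errors, including that in \eqref{eq:lin}, are $O(\eps\varrho)$.
\end{proof}

\subsection{Cancellation on the grid and the smooth expansion}

\begin{lemma}\label{lem:grid}
If $g$ is admissible, then $\E g(M^\circ(X))-\E g(M^\circ(B))\prec\eps\varrho^{1/10}$.
\end{lemma}

\begin{proof}
Put $\kappa=\varrho^{1/5}$. We first show that, outside an event of probability $O_\prec(\kappa)$, whenever $M_\alpha^\circ(B)\ge2r_0$ the maximum of $B_\alpha$ on $T$ exceeds its other values on $T$ by $\frac12\eps\varrho^{-1/2}$.

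By Lemma \ref{lem:geo}(ii), we may assume that the grid maximizer is within $O_\prec(\delta/\kappa^2)$ of $\tau_\alpha$. We may also assume that $\tau_\alpha$ is at distance at least $\ell^{1.1}$ from the boxes not containing it. The Poisson grids are independent of $B$ and have intensity at most $C/\delta$. So, with probability $1-O_\prec(\kappa)$, no two of their points in this neighborhood are closer than $\delta\kappa^3$ in the same coordinate. Lemma \ref{lem:geo}(i) then gives a gap of at least $\kappa(\delta\kappa^3)^{1/2}-\eps^{10}\ge\frac12\eps\varrho^{-1/2}$.

Given $T$, use the embedding \eqref{eq:embed} and put $f(y)=g\big((\max_{t\in T}\ip{\theta_{\alpha,t}}y)_\alpha\big)$. Then $f$ is even, by (a). Almost everywhere,
\[
\nabla f(y)=\sum_\alpha\partial_\alpha g\cdot\theta_{\alpha,t_\alpha(y)},
\]
where $t_\alpha(y)$ is the maximizing point. We use this formula everywhere, with a fixed rule for ties. The gap estimate, (b) and (c) give the following stability property. If random vectors $y$ and $v$ satisfy $\PP(\|y-G\|_T>\eps/\kappa)\prec\kappa$ and $\|v\|_T\prec u$ for a deterministic $u$, then
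\begin{equation}\label{eq:stab}
\E\big|\ip{\nabla f(y)-\nabla f(G)}v\big|\prec u\kappa .
\end{equation}
Expectations here include the average over $T$.

Take $\sigma=\eps\varrho^{-1/10}$. Couple $S$ with $G$ by Lemma \ref{lem:coup}, independently of $Z$ given $T$. Then $\E\ip{\nabla f(G)}Z=0$. Applying \eqref{eq:stab} along the segment from $S$ to $S+\sigma Z$ gives $\E f(S+\sigma Z)-\E f(S)\prec\sigma\kappa$. The same holds for $G$.

Now apply Lemma \ref{lem:lind}. The terms with $v_i'$ contribute $O_\prec(\eps^2/\sigma)$. For the term with $v_i$, couple $S_i$ with $G_{<i}=\sum_{h<i}G_h$ by Lemma \ref{lem:coup}, independently of $N_i$ given $T$. By \eqref{eq:stab}, used twice, replacing $S_i$ by $G_{<i}$ costs $O_\prec(\eps\kappa)$. After this replacement,
\[
\E\ip{\nabla f(G_{<i}+N_i)}{v_i(N_i)}=0,
\]
because $\nabla f$ is odd, $v_i$ is even and $(G_{<i},N_i)$ is symmetric. Since $\sum_i(n-i+1)^{-1}\le CL$, the total error is $O_\prec(\sigma\kappa+\eps^2/\sigma)=O_\prec(\eps\varrho^{1/10})$.
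\end{proof}

\begin{proposition}\label{prop:core}
Suppose that each coordinate of the marks is of type (ii) or (iii) in Lemma \ref{lem:U}. Let
\[
Q=X+\eps\Big(\Gamma+\sum_l\zeta_lC_lX\Big)+O_\prec(\eps^2)\quad\text{uniformly on }I,
\]
where the $C_l$ are fixed matrices. Assume that the random function $\Gamma$ is independent of the marked points, that $\|\Gamma\|\prec1$, and that its mean oscillation on any cube of side $u$ is at most $Cu$. Put $\mathbf c=(c_\alpha)_\alpha$ and $c_0=1/(20000(d+1))$. Then, uniformly over admissible $g$,
\[
\E g(M(Q))=\E g\big(M(B)-d\eps\mathbf c\big)+O(\eps^{1+c_0}).
\]
\end{proposition}

\begin{proof}
Subtract the two statements of Lemma \ref{lem:loss}, and use Lemmas \ref{lem:U} and \ref{lem:grid}. This gives
\[
\E g(M(X))=\E g(M(B))-d\eps\sum_\alpha c_\alpha\E\partial_\alpha g(M(B))+O(\eps^{1+c_0}).
\]
By (c), this is the claim for $Q=X$.

In general put $\Xi=\Gamma+\sum_l\zeta_l'C_lB$. We have $\|Q-X\|\prec\eps$, and the mean oscillation of $\Xi$ on the cube in ($*$) is $O_\prec(\eps^{1/4})$. So ($*$), (b) and (c) give
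\[
\E g(M(Q))-\E g(M(X))=\eps\,\E\sum_\alpha\partial_\alpha g(M(B))\,\Xi_\alpha(\tau_\alpha)+O_\prec(\eps^{5/4}).
\]
Replace $(B,\zeta')$ by $(-B,-\zeta')$. This preserves the joint law and leaves $\Xi$ unchanged. It exchanges the maxima and the maximizers with indices $(l,+)$ and $(l,-)$. By (a), and since $\Xi_{(l,-)}=-\Xi_{(l,+)}$, the sum changes sign. Its expectation is therefore zero.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:main} and \ref{thm:KS}}

Let $\chi$ be a real even Schwartz function whose Fourier transform equals $1$ on $[-1,1]$. Put $h=\eps^{c_0/4}$, $\chi_h(x)=\chi(x/h)/h$ and
\[
g_r(x,y)=\int\one\{x+u\le r,\ y-u\le r\}\,\chi_h(u)\,du,\qquad
\bar g_r(x,y)=g_r(x\vee4r_0,\,y\vee4r_0).
\]
Let $r\ge10r_0$. Then $g_r-\bar g_r$ is negligible. The function $\bar g_r$ is symmetric, continuous and piecewise smooth, with first and second derivatives $O(h^{-1})$ and $O(h^{-2})$. The jumps of its gradient are negligible, except along $x+y=2r$. By Lemma \ref{lem:geo}(v), $h^3\bar g_r$ is admissible after mollification at scale $\eps^{10}$. The mollification changes $\bar g_r$ by $O(\eps^9)$, and we leave it implicit.

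Suppose that a scalar field $Q$ is bounded by $r_0$ off $R$ w.o.p. Suppose also that $Q=Q'+\xi$ on $R$, where $Q'$ is measurable with respect to a $\sigma$-field $\mathcal F$, and the variable $\xi$ has conditional distribution function $F$. Put
\[
\mathcal E=F-F*\chi_h,\qquad\xi_+=r-\sup_RQ',\qquad\xi_-=-r+\sup_R(-Q').
\]
Conditioning on $\mathcal F$ gives, up to a negligible error,
\begin{equation}\label{eq:unsmooth}
\PP(\|Q\|\le r)-\E\bar g_r(M(Q))=\E\Big[\one\{\xi_-\le\xi_+\}\big(\mathcal E(\xi_+)-\mathcal E(\xi_--)\big)\Big].
\end{equation}
For $Q=B$, Lemma \ref{lem:geo}(iv) and Fourier inversion show that $\mathcal E$ is negligible. Hence
\begin{equation}\label{eq:gauss}
\E\bar g_r(M(B))=K_H(r)+\text{negligible}.
\end{equation}
For the empirical process, $F$ has jumps of order at least $\eps$. The next lemma shows that they average out, because the locations of the points have a density.

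\begin{lemma}\label{lem:smooth}
Let $Q$ be $Q_{H,a}$ or $\sqrt n(F_n-H)$. Uniformly in $r\ge10r_0$, the right side of \eqref{eq:unsmooth} is $O_\prec(\eps^{9/8})$ for a suitable decomposition.
\end{lemma}

\begin{proof}
Write $Q(t)=\sum_iw_i(\one\{x_i\le t\}-H(t))$. The weights depend only on the marks, and $w_i=\eps z_i(1+O_\prec(\eps))$. Let $\mathcal I=\{i:x_i\in E_0\cup E_1\}$. Let $\mathcal F$ be generated by the marks, by $\mathcal I$, and by the $x_i$ with $i\notin\mathcal I$. With $\pi=H(E_0)/H(E_0\cup E_1)$, take
\[
\xi=\sum_{i\in\mathcal I}w_i\big(\one\{x_i\in E_0\}-\pi\big).
\]

\medskip\noindent\textbf{Step 1: properties of $\mathcal E$.}
Given $\mathcal F$, the terms of $\xi$ are independent. We have $\max w_i\prec\eps$, the number $\pi$ stays away from $0$ and $1$, and w.o.p.\ $\sum_{\mathcal I}w_i^2\asymp\gamma^d$. By the Berry--Esseen theorem, $F$ is within $O_\prec(\eps)$ of a normal distribution function with variance of order $\gamma^d$. Hence
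\begin{equation}\label{eq:E1}
\sup|\mathcal E|\prec\eps,\qquad\operatorname{Lip}(F*\chi_h)\prec1 .
\end{equation}
By Hoeffding's inequality, w.o.p.\ $|\xi|\le r_0$ and $\mathcal E(x)$ is negligible for $|x|\ge2r_0$.

Let $\chi_1$ be a smooth probability density supported in $[0,1]$. W.o.p.,
\begin{equation}\label{eq:E2}
\sup_x\Big|\int\mathcal E(x+vu)\chi_1(u)\,du\Big|\quad\text{is negligible, uniformly in }v\ge\eps^{4/5}.
\end{equation}
Indeed, the Fourier transform of $\mathcal E$ vanishes for $|\theta|\le1/h$. For $1/h\le|\theta|\le\eps^{-7/8}$, the conditional characteristic function of $\xi$ is at most $\exp(-c\gamma^d\theta^2)$ in modulus. For larger $|\theta|$, use the rapid decay of $\hat\chi_1(v\theta)$.

\medskip\noindent\textbf{Step 2: moving the points.}
Let $\psi:[0,1]\to[0,1]$ be smooth, supported in $(\gamma,1-\gamma)$ and equal to $1$ on $[2\gamma,1-2\gamma]$, with first two derivatives at most $L^C$. For $u\in[0,1]$ define
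\[
\Theta_u(x)_j=x_j+\eps^{7/4}u\,\psi(x_j).
\]
This map is increasing in each coordinate, preserves $R$, and fixes $E_0\cup E_1$ pointwise. Call an atom large if $z_i>\eps^{1/2}$. There are $O_\prec(\eps^{-5/2})$ large atoms, and w.o.p.\ their total weight $\bar w$ is of order $1/\eps$. Let $Q^u$ be obtained from $Q$ by applying $\Theta_u$ to the locations of the large atoms. This changes neither $F$ nor $\xi$.

The density of $H$ is positive and Lipschitz, so the density of each moved point changes by a factor $1+O_\prec(\eps^{7/4})$. By the Hellinger bound for product measures, the law of the whole configuration changes by $O_\prec(\eps^{7/4-5/4})=O_\prec(\eps^{1/2})$ in total variation. By \eqref{eq:E1}, we may therefore replace $Q$ by $Q^u$ on the right side of \eqref{eq:unsmooth}, at a cost of $O_\prec(\eps^{3/2})$. We do so and average over $u$ with density $\chi_1$.

The other atoms have weights $O_\prec(\eps^{3/2})$ and total squared weight $O_\prec(\eps^{1/2})$. As in \eqref{eq:mod}, their contribution to $Q$ varies by $O_\prec(\eps^{9/8})$ over distances $\eps^{7/4}$. Consequently, uniformly in $t$ and $u$,
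\begin{equation}\label{eq:warp}
Q^u(\Theta_ut)=Q(t)-u\,v(t)+O_\prec(\eps^{9/8}),\qquad v(t)=\eps^{7/4}\bar w\sum_j\psi(t_j)\partial_jH(t).
\end{equation}
The function $v$ and its Lipschitz constant are $O_\prec(\eps^{3/4})$. On $R_{2\gamma}$ some $\psi(t_j)$ equals $1$, and so w.o.p.\ $v\ge\eps^{4/5}$ there.

\medskip\noindent\textbf{Step 3: averaging.}
By \eqref{eq:E1}, we may discard events of probability $O_\prec(\eps^{1/4})$. In particular we assume ($*$). The indicator in \eqref{eq:unsmooth} is that of the event $\sup_RQ^u+\sup_R(-Q^u)\le2r$. By Lemma \ref{lem:geo}(v), we may assume that it does not depend on $u$.

If $\sup B<2r_0$, then $\xi_+=r-\sup_RQ^u+\xi\ge2r_0$, and $\mathcal E(\xi_+)$ is negligible. Otherwise $\tau\in R_{2\gamma}$, and ($*$) and \eqref{eq:warp} give
\[
\sup_RQ^u=\sup_RQ-u\,v(\tau)+O_\prec(\eps^{9/8}).
\]
The function $\mathcal E$ is the sum of an increasing function and a function with Lipschitz constant $O_\prec(1)$. Hence, with $e=\eps^{9/8-c}$ and $x=r-\sup_RQ+\xi$,
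\[
\mathcal E(x+uv(\tau)-e)-O_\prec(e)\le\mathcal E(\xi_+)\le\mathcal E(x+uv(\tau)+e)+O_\prec(e).
\]
By \eqref{eq:E2}, the average over $u$ is $O_\prec(e)$, and $c>0$ is arbitrary. The term with $\xi_-$ is treated in the same way.
\end{proof}

We now complete the proofs. By \eqref{eq:QX}, Proposition \ref{prop:core} applies to both processes. The two constants $c_\alpha$ have a common value $c_*$, which is $\tau_3/(6\tau_2^{3/2})$ for $Q_{H,a}$ and $1/6$ for the empirical process. Note that $g_r(x-u,y-u)=g_{r+u}(x,y)$. For $r\ge10r_0$, Lemma \ref{lem:smooth}, Proposition \ref{prop:core} and \eqref{eq:gauss} give
\[
\PP(\|Q\|\le r)=K_H(r+dc_*\eps)+O(h^{-3}\eps^{1+c_0}).
\]
The restriction of $B$ to $t_2=\dots=t_d=1$ is a time-changed standard Brownian bridge. Hence
\begin{equation}\label{eq:small}
K_H(r)\le Ce^{-c/r^2}\qquad(r>0),
\end{equation}
and $K_H(12r_0)$ is negligible. By monotonicity, the expansion extends to $r<10r_0$. Both theorems follow, with $c_d=c_0/8$.\qed

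\subsection{Proof of Corollary \ref{cor:BE}}

In the canonical metric of $B$, the cube is covered by $Cr^{-2d}$ balls of radius $r\le1$. Talagrand's small ball estimate \cite[Section 3]{LS} then gives $K_H(r)\ge\exp(-Cr^{-2d})$ for $r\le1$. Gaussian measures are log-concave, so $\log K_H$ is concave on $(0,\infty)$. Thus $K_H$ is locally Lipschitz there, and
\[
K_H'(r)\le\frac2r\,K_H(r)\log\frac1{K_H(r/2)} .
\]
By \eqref{eq:small} the right side is bounded. For a nondecreasing Lipschitz function, $\sup_r(K_H(r+u)-K_H(r))/u$ tends to $\operatorname{ess\,sup}K_H'$ as $u\downarrow0$. The corollary now follows from Theorem \ref{thm:main}.\qed

\subsection{Proof of Theorem \ref{thm:band}}

Represent $P^l$ as the normalization of $\sum_ie_i^l\delta_{x_i}+\tilde\mu^l$. Here the $e_i^l$ are standard exponential variables and the $\tilde\mu^l$ are gamma processes with parameter measure $\mu_0$, all independent. Use the sampling model with marks
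\[
z_i=(1,\,e_i^1-1,\,\dots,\,e_i^k-1),
\]
indexed by $l=0,\dots,k$. Their second moment matrix is the identity. Put $Q^0=X^0=\sqrt n(F_n-H)$ and $Q^l=\sqrt n(P^l-F_n)$. For $l\ge1$,
\[
Q^l=\frac{X^l-\eps\zeta_lX^0+\eps\big(\tilde\mu^l-\tilde\mu^l(I)F_n\big)}{1+\eps\zeta_l+\eps^2\tilde\mu^l(I)}
=X^l+\eps\big(\Gamma^l-\zeta_l(X^0+X^l)\big)+O_\prec(\eps^2),
\]
where $\Gamma^l=\tilde\mu^l-\tilde\mu^l(I)H$. Since $\mu_0$ has a bounded density, Proposition \ref{prop:core} applies. The constants are $c_{(0,\pm)}=1/6$, and $c_{(l,\pm)}=2/3$ for $l\ge1$.

The band covers $H$ exactly when fewer than $m$ of the norms $\|Q^l\|$, $l\ge1$, are below $\|Q^0\|-\lambda\eps$. By Theorem \ref{thm:KS}, we may replace this threshold by
\[
r=(\|Q^0\|\vee11r_0)-\lambda\eps,
\]
at a cost of $O(n^{-1/2-c_d})$.

Given the data, the draws are independent, and we apply \eqref{eq:unsmooth} to each of them. The ratio $P^l(E_0)/P^l(E_0\cup E_1)$ has a beta law, and w.o.p.\ both its parameters are of order $n\gamma^d$. It is independent of the restriction of $P^l$ to $(E_0\cup E_1)^c$. So on $R$ we have $Q^l=Q'+\xi$, where $\xi=\sqrt n\,P^l(E_0)$ is conditionally a scaled beta variable. Its conditional variance is w.o.p.\ of order $\gamma^d$. A standardized beta density with large comparable parameters has derivatives of every fixed order bounded in $L^1$. Hence $\mathcal E$ is negligible.

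The coverage is therefore $\E g(M(Q))+O(n^{-1/2-c_d})$, where
\[
g(y)=\sum_{\substack{J\subset\{1,\dots,k\}\\|J|<m}}\ \prod_{l\in J}\bar g_{r(y)}(y_{l,+},y_{l,-})\prod_{l\in\{1,\dots,k\}\setminus J}\big(1-\bar g_{r(y)}(y_{l,+},y_{l,-})\big)
\]
and $r(y)=\max(y_{0,+},y_{0,-},11r_0)-\lambda\eps$.

This function satisfies (a) and (b), and it is piecewise smooth with first and second derivatives $O(h^{-2})$. Its gradient has non-negligible jumps only on three kinds of sets. For each of them, $M(B)$ is within distance $u\ge\eps$ of the set with probability $O_\prec(u)$.
\begin{itemize}
\item For $\{y_{l,+}+y_{l,-}=2r(y)\}$, use Lemma \ref{lem:geo}(v) and the independence of the bridges.
\item For $\{y_{0,+}=y_{0,-}\ge11r_0\}$, use Lemma \ref{lem:geo}(iv) and \eqref{eq:edge}.
\item For $\{y_{0,+}\vee y_{0,-}=11r_0\}$, use \eqref{eq:small}.
\end{itemize}
So $h^3g$ is admissible after mollification. Apply Proposition \ref{prop:core}, and then \eqref{eq:gauss} given $B^0$. Up to $O(n^{-1/2-c_d})$, the coverage is the probability that fewer than $m$ of $\|B^1\|,\dots,\|B^k\|$ are below
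\[
\|B^0\|-\frac{d\eps}6-\lambda\eps+\frac{2d\eps}3=\|B^0\|-\Big(\lambda-\frac d2\Big)\eps .
\]
This is the first formula of the theorem.

By exchangeability, $\E K_H(\beta_{m,k})=m/(k+1)$. Since $K_H$ is Lipschitz and $\beta_{m,k}$ has a density, dominated convergence gives the second formula. The density of $\beta_{m,k}$ vanishes wherever $K_H'$ does, so $0<\E K_H'(\beta_{m,k})<\infty$.\qed

\end{document}
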